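# A Short Proof for Two-Stage Monotone Submodular Maximization under $p$-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two-stage maximization of non-negative monotone submodular functions, each constrained by an intersection of $p$ matroids. Yang, Gu, Gao, Wu, Wang and Xu showed that their One-to-Many ReplacementGreedy algorithm is a $(1-e^{-2})/(p+1)$-approximation. Their analysis rests on a matroid exchange theorem. We give a short proof that uses only the matroid axioms and constructs no exchange map. It yields the ratio $(1-e^{-(p+1)})/(p+1)$ for the same algorithm. We also analyze this algorithm under $p$-extendible constraints. Finally, we show that the $p$-matroid ratio is asymptotically tight when ties are broken adversarially.

**Keywords:** Submodular maximization · Approximation algorithms · Matroid intersection

## 1 Introduction

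Summarization and recommendation tasks are often written as $\max_{T\in\mathcal I}f(T)$, where $f$ is non-negative, monotone and submodular, and $\mathcal I$ is a family of feasible sets. Under a cardinality constraint, [12] showed that the greedy algorithm has ratio $1-1/e$. Under $p$ matroid constraints, [8] showed that it has ratio $1/(p+1)$. For one matroid, [4] reached $1-1/e$ by a continuous method.

In the *two-stage* problem of [2], one keeps at most $\ell$ elements, and each of $m$ functions then selects a feasible subset of them. For one matroid, [15] introduced ReplacementGreedy and proved the ratio $(1-e^{-2})/2$. Yang et al. [16] extended the algorithm to $p$ matroids. Their main theorem gives the ratio $(1-e^{-2})/(p+1)$. The larger constant $(1-e^{-(p+1)})/(p+1)$ is also known: [13] obtained it for one knapsack and $p$ matroid constraints, and [10] obtained it in a two-stage model.

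The difficult step is a lower bound on the total gain from swapping the elements of a feasible set $B$, each separately, into a feasible set $A$. The shortest earlier argument we know is Vondrák's, presented in [9, Lemma 2]. The analyses in [13,16] take the same route. For each matroid, they give the elements of $B\setminus A$ *distinct* exchange partners in $A\setminus B$, wherever a partner is needed. This requires Brualdi's exchange theorem [3], usually proved by a bipartite matching argument [14, Corollary 39.12a], and its extension to independent sets of unequal sizes. The $p$ maps are then merged, and a telescoping estimate bounds the value lost by the removals. These two steps are Lemmas 1 and 2 of [16], whose proofs are deferred to a full version.

We show that distinct partners are unnecessary. List $A$ in greedy order, and in each matroid let a new element evict the first element of the list at which a conflict appears. Several new elements may evict the same one. However, at most $s$ of them evict from the first $s$ positions, and this count is enough. The exchange theorem, the matching argument and the passage to bases all disappear. One lemma remains, and we prove it from the definitions.

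The ingredients have earlier sources. We keep the averaging step of [15,16] and the telescoping estimate of [9]. Counting along prefixes comes from the classical greedy analysis [8]. The closest argument is that of [6, Theorem 5.3], which applies a greedy-style analysis to a local optimum of a $p$-extendible system and obtains the ratio $1/(p^2+1)$. Our observation is that charging each matroid separately, at its own first conflict, gives the factor $p$ needed here in place of $p^2$. Evicting a cheapest element in each matroid is a known algorithmic rule [1,5,7]; in [1] its cost is bounded through the exchange theorem. We were unable to consult the proofs in [10] and in the journal version [17] of [16].

Section 2 fixes the notation. Section 3 contains the whole proof of the main theorem. The next two sections are supplements: Sect. 4 treats $p$-extendible systems, and Sect. 5 gives a tight example. Section 6 concludes.

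## 2 Preliminaries

Let $\Omega$ be a ground set of size $n$, and write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. Throughout, $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$ are monotone and submodular. Thus the *marginal gain* $\Delta_i(x,A)=f_i(A+x)-f_i(A)$ is non-negative and does not increase as $A$ grows. Adding the elements of a set $B$ to $A$ one at a time gives

$$\sum_{x\in B}\Delta_i(x,A)\ \ge\ f_i(A\cup B)-f_i(A)\ \ge\ f_i(B)-f_i(A). \tag{1}$$

An *independence system* is a non-empty family $\mathcal I\subseteq2^\Omega$ that is closed under taking subsets. It is a *matroid* if it satisfies the *augmentation axiom*: whenever $C,D\in\mathcal I$ and $|C|<|D|$, some $x\in D\setminus C$ has $C+x\in\mathcal I$. A *$p$-matroid* is an intersection of $p$ matroids on $\Omega$. The following notion is used only in Sect. 4.

**Definition 1** [11]. *An independence system $\mathcal I$ is $p$-extendible if, whenever $C\subseteq D\in\mathcal I$, $x\notin D$ and $C+x\in\mathcal I$, some $Y\subseteq D\setminus C$ with $|Y|\le p$ satisfies $(D\setminus Y)+x\in\mathcal I$.*

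Each $f_i$ has its own independence system $\mathcal I^i$, whose members are called *feasible*. For an integer $\ell\ge1$, the two-stage problem is

$$\mathrm{OPT}=\max_{S\subseteq\Omega,\ |S|\le\ell}G_m(S),\qquad G_m(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I^i}f_i(T).$$

We write $r$ for the largest size of a feasible set in any of these systems, and assume $r\ge1$.

## 3 $P$-Matroid System Constraints

In this section $\mathcal I^i=\bigcap_{j=1}^p\mathcal I^i_j$, where every $\mathcal I^i_j$ is a matroid.

### 3.1 Algorithm

We recall the algorithm of [16]. Let $A\in\mathcal I^i$ and $x\in\Omega$. A *candidate* is a set $Y\subseteq A$ with $|Y|\le p$ and $(A\setminus Y)+x\in\mathcal I^i$. The *replacement gain* is

$$\nabla_i(x,A)=\max\Big(\{0\}\cup\big\{f_i((A\setminus Y)+x)-f_i(A): Y\text{ is a candidate}\big\}\Big).$$

When the gain is positive, $\mathrm{Rep}_i(x,A)$ denotes a candidate that attains it. If $A+x$ is feasible, monotonicity gives $\nabla_i(x,A)=\Delta_i(x,A)$, and we take $\mathrm{Rep}_i(x,A)=\emptyset$. These are the quantities written $\nabla'_i$ and $\mathrm{Rep}'_i$ in [16].

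**Algorithm 1.** One-to-Many ReplacementGreedy [16]

1. Start with $S=T_1=\dots=T_m=\emptyset$.
2. Repeat $\ell$ times:
   - Choose $x^*\in\Omega$ maximizing $\sum_i\nabla_i(x^*,T_i)$, and set $S\leftarrow S+x^*$.
   - For each $i$ with $\nabla_i(x^*,T_i)>0$, set $T_i\leftarrow(T_i\setminus\mathrm{Rep}_i(x^*,T_i))+x^*$.
3. Return $S$ and $T_1,\dots,T_m$.

At all times $|S|\le\ell$, and each $T_i$ is a feasible subset of $S$.

### 3.2 Theoretical Analysis

Let $X_t$ be the value of $\frac1m\sum_if_i(T_i)$ after $t$ iterations. The following statement contains Theorem 1 of [16].

**Theorem 1.** *Let $p,\ell\ge1$, let each $f_i$ be non-negative, monotone and submodular, and let each $\mathcal I^i$ be a $p$-matroid. However ties are broken, the output of Algorithm 1 satisfies*

$$G_m(S)\ \ge\ X_\ell\ \ge\ \frac{1-e^{-(p+1)}}{p+1}\,\mathrm{OPT}\ \ge\ \frac{1-e^{-2}}{p+1}\,\mathrm{OPT}.$$

*Proof.* Put $D_t=\mathrm{OPT}-(p+1)X_t$. It suffices to prove $D_\ell\le e^{-(p+1)}\mathrm{OPT}$. We show below that

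$$X_{t+1}-X_t\ \ge\ D_t/\ell\qquad(0\le t<\ell). \tag{2}$$

If $D_\ell\le0$, we are done. Otherwise every $D_t$ is positive, because $X_t$ never decreases. Then (2) gives

$$D_{t+1}\le\Big(1-\frac{p+1}{\ell}\Big)D_t\le e^{-(p+1)/\ell}D_t,$$

and the claim follows from $D_0\le\mathrm{OPT}$.

To establish (2) we need one lemma. It concerns a single function and its constraint, so we omit the index $i$.

**Lemma 1.** *If $A$ and $B$ are independent in each of the matroids $\mathcal I_1,\dots,\mathcal I_p$, then*

$$\sum_{x\in B}\nabla(x,A)\ \ge\ f(B)-(p+1)f(A).$$

*Proof.* List $A=\{a_1,\dots,a_k\}$ greedily: writing $A_s=\{a_1,\dots,a_s\}$, choose $a_s\in A\setminus A_{s-1}$ to maximize $\delta_s=\Delta(a_s,A_{s-1})$. Since $\delta_{s+1}\le\Delta(a_{s+1},A_{s-1})\le\delta_s$, we have

$$\delta_1\ge\dots\ge\delta_k\ge0,\qquad \delta_1+\dots+\delta_k=f(A)-f(\emptyset)\le f(A). \tag{3}$$

Let $x\in B$. For each $j$ with $A+x\notin\mathcal I_j$, take the least $s$ with $A_s+x\notin\mathcal I_j$. Here $s\ge1$, since $\{x\}$ is feasible. We say that, in matroid $j$, the element $x$ *evicts* $a_s$ and *pays* $\delta_s$. Let $Y_x$ be the set of elements that $x$ evicts, and let $c(x)$ be its total payment.

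*The set $Y_x$ is a candidate.* Suppose that $x$ evicts $a_s$ in matroid $j$. In that matroid, augment $A_{s-1}+x$ from $A$ until it has $k$ elements. The element $a_s$ can never be added, so the result is $A-a_s+x$. Hence $(A\setminus Y_x)+x$ is independent in every matroid, and clearly $|Y_x|\le p$.

*The payment covers the loss.* Delete the elements of $Y_x$ from $A+x$ in decreasing order of index. When $a_s$ is deleted, all of $A_{s-1}$ is still present, so the value drops by at most $\delta_s$. Therefore

$$\nabla(x,A)\ \ge\ \Delta(x,A)-c(x). \tag{4}$$

*Each matroid collects at most $f(A)$.* In a fixed matroid, at most $s$ elements of $B$ evict a member of $A_s$, because any $s+1$ elements of $B$ include one that augments $A_s$. So if the evictions are sorted by increasing index, the $s$-th has index at least $s$ and costs at most $\delta_s$. By (3), the total is at most $f(A)$.

Thus $\sum_{x\in B}c(x)\le pf(A)$. Summing (4) over $B$ and applying (1) proves the lemma. ∎

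We now derive (2). Let $O$ be an optimal solution, and let $O_i\subseteq O$ be a best feasible subset for $f_i$. Consider the sets $T_i$ after $t$ iterations and the next choice $x^*$. Then

$$
\begin{aligned}
\ell m\,(X_{t+1}-X_t)&=\ell\sum_{i}\nabla_i(x^*,T_i)\ \ge\ \sum_{x\in O}\sum_i\nabla_i(x,T_i)\\
&\ge\ \sum_i\sum_{x\in O_i}\nabla_i(x,T_i)\ \ge\ \sum_i\big(f_i(O_i)-(p+1)f_i(T_i)\big)\ =\ mD_t .
\end{aligned}
$$

The first two inequalities use the choice of $x^*$, the bound $|O|\le\ell$ and the non-negativity of the gains. The third is Lemma 1. This proves (2) and Theorem 1. ∎

*Remark 1.* The evictions need not form an exchange map. In the linear matroid of $\mathbb R^2$, take $a_1=(1,0)$, $a_2=(0,1)$ and $B=\{(1,1),(0,2)\}$. An exchange map must send $(1,1)$ to $a_1$, in order to leave $a_2$ for $(0,2)$. In our proof both elements evict $a_2$, and no coordination is needed.

*Remark 2.* The induction in [16] multiplies its hypothesis by $1-(p+1)/\ell$, which is negative when $\ell\le p$. The argument above covers this range as well.

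The set $Y_x$ depends only on $A$ and $x$, so an algorithm can compute it without knowing $B$. As in [1], this avoids the enumeration of candidates. The first part of the next theorem is the query bound of [16].

**Theorem 2.** *In the setting of Theorem 1, Algorithm 1 makes $O(\ell mnr^p)$ function evaluations for fixed $p$. Given an independence oracle for each matroid, a variant attains the same ratio with $O(\ell m(n+r^2))$ evaluations and $O(\ell mnpr)$ independence queries, for every $p$.*

*Proof.* Algorithm 1 computes $\ell mn$ gains, each over $O(r^p)$ candidates.

In the variant, use $Y_x$ as the only candidate, and set the gain to zero if $\{x\}$ is infeasible. The proof of Lemma 1 uses no other candidate, so the proof of Theorem 1 applies unchanged. For each iteration and each $i$, ordering $T_i$ takes $O(r^2)$ evaluations. Each $x$ then needs one evaluation and $O(pr)$ independence queries. ∎

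## 4 $P$-Extendible System Constraints

### 4.1 Algorithm

For $p$-extendible systems, [16] states the ratio $(1-e^{-2})/(r+1)$ for a second algorithm, which maintains extensions of the sets $T_i$. We do not analyze that algorithm. We show that Algorithm 1 itself attains at least this ratio, with the same query bound.

### 4.2 Theoretical Analysis

Only the choice of $Y_x$ and the count of the payments change. The count leading to $p^2$ follows [6].

**Theorem 3.** *Let each $f_i$ be non-negative, monotone and submodular, let each $\mathcal I^i$ be $p$-extendible, and put $q=\min\{p^2,r\}$. Then Algorithm 1 is a $(1-e^{-(q+1)})/(q+1)$-approximation. For fixed $p$, it makes $O(\ell mnr^p)$ function evaluations.*

*Proof.* The evaluations are counted as before. For the ratio, it suffices to prove the inequality of Lemma 1 for feasible $A,B$, with $q+1$ in place of $p+1$. Order $A$ as in that proof.

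If $x\in B$ and $A+x$ is feasible, set $c(x)=0$. Otherwise let $s(x)\ge1$ be the least $s$ for which $A_s+x$ is infeasible. Definition 1 supplies a candidate $Y_x\subseteq A\setminus A_{s(x)-1}$, and we set $c(x)=\sum_{a_u\in Y_x}\delta_u$. Inequality (4) holds as before, and (3) gives

$$c(x)\le\min\{f(A),\ p\,\delta_{s(x)}\}.$$

In particular, $\sum_{x\in B}c(x)\le rf(A)$.

Next, insert $a_1,\dots,a_s$ into $B$ in turn, skipping any element that is already present. By Definition 1 with $C=A_{u-1}$, we can insert $a_u$ and stay feasible by deleting at most $p$ elements, none of them in $A_{u-1}$. The final set contains $A_s$ and all but at most $ps$ elements of $B$. Hence at most $ps$ elements have $s(x)\le s$.

Sort the elements for which $s(x)$ is defined by increasing $s(x)$, and cut the list into blocks of size $p$, the last possibly shorter. Every element of the $u$-th block has $s(x)\ge u$, so this block pays at most $p^2\delta_u$. Thus $\sum_{x\in B}c(x)\le p^2f(A)$ as well. Summing (4) and applying (1) finishes the proof. ∎

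## 5 A Tight Example

We check that the short proof loses nothing in the constant.

**Proposition 1.** *Let $p\ge1$, $\ell>p+1$ and $\rho=1-(p+1)/\ell$. There is an instance with $p$-matroid constraints on which Algorithm 1, under suitable tie-breaking, returns $S$ with $G_m(S)\le\frac{1-\rho^\ell}{p+1}\,\mathrm{OPT}$.*

*Proof.* Let $\Omega=\{y_1,\dots,y_\ell\}\cup Z$, where $Z=\{z_1,\dots,z_\ell\}$ is indexed modulo $\ell$. For $1\le t,u\le\ell$, take the function

$$f_{t,u}(T)=\frac{\rho^{t-1}}{\ell^2}\Big(\min\{1,|T\cap\{y_t,z_u\}|\}+|T\cap\{z_{u+1},\dots,z_{u+p}\}|\Big).$$

Its $j$-th matroid allows at most one of $y_t$ and $z_{u+j}$, and imposes no other restriction. For each $u$, take also the unconstrained function $g_u(T)=\rho^\ell|T\cap\{z_u\}|/\ell$. The set $Z$ is feasible for all $m=\ell^2+\ell$ functions, so

$$m\,\mathrm{OPT}\ \ge\ (1-\rho)\sum_{t=1}^\ell\rho^{t-1}+\rho^\ell=1.$$

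Suppose the algorithm has chosen $y_1,\dots,y_{t-1}$. For $\tau<t$, the current set of $f_{\tau,u}$ is $\{y_\tau\}$, and no replacement improves it. All other current sets are empty. So the total gain of $y_\tau$ is zero for $\tau<t$ and $\rho^{\tau-1}/\ell$ for $\tau\ge t$. The total gain of each $z_u$ is

$$\frac{p+1}{\ell^2}\sum_{\tau=t}^{\ell}\rho^{\tau-1}+\frac{\rho^\ell}{\ell}=\frac{\rho^{t-1}}{\ell}.$$

Hence the algorithm may choose $y_t$. It ends with $S=\{y_1,\dots,y_\ell\}$, and $m\,G_m(S)=\sum_t\rho^{t-1}/\ell=(1-\rho^\ell)/(p+1)$. ∎

As $\ell\to\infty$, we have $\rho^\ell\to e^{-(p+1)}$, which matches Theorem 1.

## 6 Conclusion

We proved the main theorem of Yang et al. from the matroid axioms and diminishing returns, with a count along prefixes taking the place of the exchange theorem. For non-negative monotone submodular functions under $p$-matroid constraints, the proof gives the ratio $(1-e^{-(p+1)})/(p+1)$. No larger constant holds for this algorithm over all budgets and tie-breaking rules. The same pricing also gives a variant without candidate enumeration and a guarantee under $p$-extendible constraints.
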